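\documentclass[11pt]{llncs}
\usepackage{amsmath,amssymb}
\usepackage[letterpaper,margin=1in]{geometry}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\loss}{\operatorname{loss}}
\begin{document}
\title{The Efficiency Loss of Integral Public Good Allocation under Physical Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Jalota, Pavone, Qi and Ye allocate capacity constrained public goods through a linear Fisher market in which an agent may use at most one unit of each resource type. Their allocations are fractional, and they ask how much social efficiency is lost when allocations must be integral. We answer this question for large bundles. Suppose that capacities are integers, that the types are disjoint and contain at most $k$ goods each, and that every agent's optimal fractional bundle is worth at least $L$ units of her favorite good. For all $k$ and all sufficiently large $L$, we show that the worst-case relative loss in budget weighted Nash welfare is $\Theta(\min\{k,L\}/L^2)$. When $k\to\infty$ and $k/L\to0$, it is $(1+o(1))\,k/(8L^2)$. Physical constraints thus raise the loss from order $1/L^2$, its value in classical Fisher markets, to as much as order $1/L$. The lower bound holds with equal budgets and against every integral allocation, in markets whose physical constraints all have zero dual variables. The upper bound holds for any budgets and any number of agents. It rests on a lottery that implements any fractional allocation exactly and gives every agent a utility variance of at most $(k+1)/4$, in units of her favorite good.
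\end{abstract}

\section{Introduction}

When a park, a beach or a shop can admit only a limited number of visitors, someone has to decide who gets in. Jalota, Pavone, Qi and Ye \cite{JPQY20} proposed that a Fisher market with artificial currency should decide. In their model, goods that serve the same purpose form a resource \textit{type}, and a \textit{physical constraint} allows each agent at most one unit of each type. For example, the time slots of a beach on one day form a type.

Let $x_{ij}$ be the amount of good $j$ given to agent $i$, let $u_i(\mathbf{x}_i)=\sum_j u_{ij}x_{ij}$ be her utility and $w_i$ her budget, and let $\bar s_j$ be the capacity of good $j$. Social efficiency is measured by the Eisenberg--Gale objective \cite{EG}:
\begin{equation}\label{eq:sop}
\begin{aligned}
\max_{\mathbf{x}\ge 0}\quad &\sum_{i} w_i\log u_i(\mathbf{x}_i)\\
\text{s.t.}\quad &\sum_{i} x_{ij}=\bar s_j\ \text{ for all goods } j,\qquad \sum_{j\in t}x_{ij}\le 1\ \text{ for all agents } i \text{ and types } t.
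\end{aligned}
\end{equation}
This is the problem \textbf{SOP1} of \cite{JPQY20}. Market equilibria are obtained there from the problem \textbf{BP-SOP}, which is \eqref{eq:sop} with suitably perturbed budgets $w_i+\lambda_i$.

The solutions of these problems are fractional, while a permit is either issued or not. The first question left open in \cite{JPQY20} is how much efficiency this costs. Some assumption on the size of bundles is needed, because if two agents compete for a single permit then every integral allocation has objective $-\infty$. We measure size by a number $L$ such that each agent's fractional bundle is worth at least $L$ units of her favorite good. A planner can increase $L$ by allocating more days at once.

In classical Fisher markets, rounding changes each agent's utility by at most one good, and the first order effects on the objective cancel. The relative loss is therefore $O(1/L^2)$. With physical constraints, an agent who receives a good must release another good of the same type, so one reassignment can set off a long chain of others. Our aim is to:

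\begin{center}
\textit{Determine how much of the efficiency guarantee of classical Fisher markets survives when allocations must be integral and must also satisfy physical constraints.}
\end{center}

\subsection{Our Contributions}

Let $k$ be the largest number of goods in a type. For linear utilities, integer capacities, disjoint types and sufficiently large $L$, the worst-case loss is $\Theta(\min\{k,L\}/L^2)$ (Theorem~\ref{thm:main}). The result has three parts.
\begin{itemize}
\item \textbf{Lower Bound}: We construct markets with equal budgets in which every integral allocation loses $\Omega(\min\{k,L\}/L^2)$. No assumption is made on how the allocation is chosen, so the bound covers every choice of prices, budget perturbations and rounding rule.
\item \textbf{Matching Lottery}: Every fractional allocation with bundles of size at least $L$ can be rounded at random so that each agent's expected log utility falls by at most $(1+o(1))\min\{\frac{k+1}{8L^2},\frac1{2L}\}$ as $L\to\infty$. The error term does not depend on the number of agents or goods.
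\item \textbf{Sharp Constant}: When $k\to\infty$ and $k/L\to0$, the two bounds agree asymptotically and the loss is $(1+o(1))\,k/(8L^2)$.
\end{itemize}
When $k$ is of order $L$ or larger, we determine the loss only up to a constant factor.

\subsection{Related Work}

The model of \cite{JPQY20} was extended to general linear constraints in \cite{JPQY23}, again with divisible goods. For indivisible goods, Cole and Gkatzelis \cite{CG} gave a constant factor approximation of the optimal Nash welfare under additive utilities. Garg, Husi\'c and V\'egh \cite{GHV} treated Rado valuations, which include the valuations induced by physical constraints. These algorithms are compared with the best integral allocation. We compare the best integral allocation with the fractional optimum.

Rounding is well understood without physical constraints. The method of Shmoys and Tardos \cite{ST} and the utility guarantee of Budish, Che, Kojima and Milgrom \cite{BCKM} give a lottery with the prescribed marginals in which each agent's utility stays within one good of its mean. The classical bound $O(1/L^2)$ follows by expanding the logarithm. Barman and Krishnamurthy \cite{BK} showed that a Fisher equilibrium can be rounded to an integral equilibrium while changing each budget by at most the largest price. The lottery in \cite{BCKM} constrains nested sets of an agent's best goods. These sets cross the resource types, so that construction does not apply here.

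Physical constraints are a case of the category constraints studied in fair division. Cookson, Ebadian and Shah \cite{CES} proved approximate envy-freeness of maximum Nash welfare allocations under such constraints. Igarashi and Meunier \cite{IM} found Pareto optimal allocations in which any one agent's envy can be removed by reallocating a bounded number of items. These works concern fairness. We know of no earlier result showing that the constraints change the order of the efficiency loss for large bundles.

Our tools come from discrepancy theory. The use of Hadamard matrices for lower bounds is classical \cite{OS}, and Manurangsi and Suksompong \cite{MS} applied discrepancy to fair division among groups. Our lower bound needs an additional argument, since a planner can escape the discrepancy problem by wasting goods. Our lottery combines the dependent rounding of Gandhi et al.\ \cite{GKPS} with the Gram--Schmidt walk of Bansal et al.\ \cite{BDGL}. Its analysis adapts the covariance bound of Harshaw et al.\ \cite{HSSZ} from the cube to assignment polytopes. We also use the argument of Beck and Fiala \cite{BF} in its multicolor form \cite{DS}, and the idea of Arora, Frieze and Kaplan \cite{AFK} of cutting long alternating cycles.

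Section~\ref{sec:model} defines the loss and states the main theorem. Section~\ref{sec:lower} presents the lower bound, Section~\ref{sec:upper} presents the lottery, and Section~\ref{sec:conc} concludes. Complete proofs are in the Appendix.

\section{The Social Optimization Problem with Integral Constraints}\label{sec:model}

We define the loss in Section~\ref{sec:def} and describe its worst case in Section~\ref{sec:main}.

\subsection{Modelling Framework}\label{sec:def}

A market has $n$ agents with positive budgets and $m$ goods with positive integer capacities. Utilities are nonnegative. Scaling an agent's utilities only adds a constant to the objective, so we normalize $\max_j u_{ij}=1$ for every $i$. The types are disjoint sets of goods, and each type constrains every agent. A good that lies in no type is \textit{unconstrained}. The total capacity of each type is at most $n$, which is necessary for \eqref{eq:sop} to be feasible.

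An \textit{allocation} is a feasible point of \eqref{eq:sop}. A \textit{partial allocation} satisfies the same constraints with $\sum_i x_{ij}\le\bar s_j$ in place of equality. Every integral partial allocation extends to an integral allocation: if a unit of type $t$ is unassigned, then some agent holds nothing of type $t$ and can take it. No utility decreases in this process.

\begin{definition}(Loss).
Let $\mathbf{x}^*$ be an optimal solution of \eqref{eq:sop} for a market $\mathcal M$. Then
\[
\loss(\mathcal M)=\min_{\mathbf{X}}\ \frac{1}{\sum_i w_i}\sum_{i} w_i\log\frac{u_i(\mathbf{x}^*_i)}{u_i(\mathbf{X}_i)},
\]
where $\mathbf{X}$ ranges over the integral allocations.
\end{definition}

Logarithms are natural. The best integral allocation thus attains a fraction $e^{-\loss(\mathcal M)}$ of the optimal Nash welfare, that is, of the budget weighted geometric mean of utilities. The optimal utilities $u_i(\mathbf{x}_i^*)$ are unique by strict concavity. Since the budgets are arbitrary, the definition covers both \textbf{SOP1} and \textbf{BP-SOP}.

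\subsection{Characterizing the Worst-Case Loss}\label{sec:main}

Let $\Gamma(k,L)$ be the supremum of $\loss(\mathcal M)$ over all markets in which every type has at most $k$ goods and $u_i(\mathbf{x}^*_i)\ge L$ for every agent $i$. Classical Fisher markets are included in the case $k=1$.

\begin{theorem}\label{thm:main}
There are absolute constants $c,C,L_0>0$ for which the following hold.
\begin{enumerate}
\item[(i)] For all $k\ge1$ and $L\ge L_0$,
\[
c\,\frac{\min\{k,L\}}{L^2}\ \le\ \Gamma(k,L)\ \le\ \bigl(1+CL^{-1/4}\bigr)\min\Bigl\{\frac{k+1}{8L^2},\ \frac1{2L}\Bigr\}.
\]
\item[(ii)] If $k\to\infty$ and $k/L\to0$, then $\Gamma(k,L)=(1+o(1))\,k/(8L^2)$.
\item[(iii)] If $k\ge2$ is fixed and is the order of a Hadamard matrix, then every limit point of $8L^2\,\Gamma(k,L)$ as $L\to\infty$ lies in $[k-1,k+1]$.
\end{enumerate}
\end{theorem}

Appendix~\ref{app:main} derives this from Theorems~\ref{thm:lower} and~\ref{thm:upper} below.

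\section{Physical Constraints May Multiply the Loss}\label{sec:lower}

We build the market in Section~\ref{sec:market}, bound its loss in Section~\ref{sec:waste}, and interpret the result in Section~\ref{sec:econ}.

\subsection{A Market Built from a Hadamard Matrix}\label{sec:market}

A Hadamard matrix of order $h$ is an $h\times h$ matrix with entries $\pm1$ and orthogonal columns. Fix one with $h\ge2$. After changing the signs of some rows, one column is the all-ones vector. Call the other columns $H_1,\dots,H_{h-1}$. Each of them has $h/2$ entries of each sign.

Fix $L\ge h$ and $a\in(0,1)$, and put $\gamma=(1-a)/2$. The market has one agent for each row, with budget $L$, and one type for each column $H_t$.

To define type $t$, divide the agents into $h/2$ pairs so that each pair $q$ consists of an agent $q^+$ with entry $+1$ in $H_t$ and an agent $q^-$ with entry $-1$. Put the pairs in an order, to be chosen in Proposition~\ref{prop:robust}, and arrange the agents around a circle as
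\[
1^+,\ 1^-,\ 2^+,\ 2^-,\ \dots,\ (h/2)^+,\ (h/2)^-.
\]
Place a good of capacity one in each of the $h$ gaps. It has value $1$ if the gap runs from $q^+$ to $q^-$, and value $a$ otherwise. The two neighbors of a good have utility for it equal to its value, and all other agents have utility zero.

Each agent also has a private unconstrained good, which nobody else values. It has capacity $\lceil L\rceil$ and total value $L-(h-1)(1+a)/2$, so its value per unit lies in $(0,1]$.

Let $\mathbf{x}^*$ give each agent her private good and half of each good next to her. Every agent then has utility $L$. No allocation has total utility above $hL$, so $\mathbf{x}^*$ solves \eqref{eq:sop} by the inequality of arithmetic and geometric means. Now price every good at its value. Each agent spends exactly $L$, and only on goods of maximum bang-per-buck. Hence $\mathbf{x}^*$ is also a market equilibrium, and the KKT conditions of \eqref{eq:sop} hold with zero dual variables for all physical constraints. In the notation of \cite{JPQY20}, $\lambda=\mathbf{0}$ is a fixed point of \textbf{BP-SOP}.

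\subsection{Wasting Goods Does Not Avoid the Loss}\label{sec:waste}

Consider an integral allocation $\mathbf{X}$. We may assume that the private goods go to their owners, since this lowers no utility. Let $y_i=u_i(\mathbf{X}_i)-L$. Call a good on a circle \textit{wasted} if it goes to neither of its neighbors.

If type $t$ wastes nothing, then either every agent takes the good on her right or every agent takes the good on her left. The type then contributes $\pm\gamma H_t$ to $\mathbf{y}$. By orthogonality, an allocation without waste has $\|\mathbf{y}\|_2=\gamma\sqrt{h(h-1)}$, whichever directions are chosen.

A planner has more options than this. By wasting one good, she can reverse a whole arc of a circle, and she may choose the arc after seeing all other types. The main step of the lower bound shows that $o(h)$ wasted goods change $\|\mathbf{y}\|_2$ too little to help.

\begin{proposition}\label{prop:robust}
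The pairs of each type can be ordered so that every integral allocation that gives the private goods to their owners and wastes $B$ goods satisfies
\[
\|\mathbf{y}\|_2\ \ge\ \gamma\sqrt{h(h-1)}-10\sqrt{Bh}.
\]
\end{proposition}

\begin{proof}[Sketch]
We order the pairs of each type independently at random, and project $\mathbf{y}$ on the direction determined by the types without waste. A full column of any other type is orthogonal to this direction, and its arcs behave like increments of a random walk. We bound the total contribution of these arcs with probability high enough for a union bound over all directions.
\end{proof}

Each wasted good lowers the objective at first order, and unequal utilities lower it at second order. Comparing the two effects gives the lower bound.

\begin{theorem}\label{thm:lower}
Let $h\ge2$ be the order of a Hadamard matrix, let $L\ge h$ and let $a\in(0,1)$. There is a market $\mathcal M$ with $h$ agents, equal budgets, $h$ goods in each type and $u_i(\mathbf{x}_i^*)=L$ for all $i$, such that
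\[
\loss(\mathcal M)\ \ge\ \frac{h-1}{8L^2}\cdot\frac{(1-a)^2}{1+51h/(aL)}.
\]
\end{theorem}

Proposition~\ref{prop:robust} and Theorem~\ref{thm:lower} are proved in Appendices~\ref{app:robust} and~\ref{app:lower}.

\subsection{Economic Relevance of the Example}\label{sec:econ}

If the physical constraints are deleted from this market, the same prices and the same allocation $\mathbf{x}^*$ remain an equilibrium. The loss, however, falls to $O(1/L^2)$. Taking $a=1/2$ and $h$ of order $L$, we see that constraints with shadow price zero can multiply the loss by a factor of order $L$. In particular, small budget perturbations do not indicate that a market is cheap to round.

The loss can also be read in units of goods. In a classical market, integrality costs the equivalent of $O(1/L)$ of a good per person with a bundle of size $L$. In our market it costs a constant fraction of a good per person, however large $L$ is.

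The zero utilities are not essential. Replace them by a number $\epsilon>0$ smaller than every price. Then $\mathbf{x}^*$ remains optimal and an equilibrium, and the market meets the existence condition of \cite[Theorem 1]{JPQY20}. Since there are finitely many integral allocations, the loss tends to that of the original market as $\epsilon\to0$.

\section{A Lottery That Matches the Lower Bound}\label{sec:upper}

We control the variance of utilities in Section~\ref{sec:var} and pass to the social objective in Section~\ref{sec:log}.

\subsection{Rounding with Small Variance}\label{sec:var}

If each type is rounded by its own independent lottery, an agent's variance can grow linearly with the number of types. Correlating the types removes this dependence.

\begin{theorem}\label{thm:var}
Suppose that utilities lie in $[0,1]$ and that every type has at most $k\ge1$ goods. For every partial allocation $\mathbf{x}$ there is a random integral partial allocation $\mathbf{X}$ with $\E\mathbf{X}=\mathbf{x}$ such that, for every agent $i$ and every integer $q\ge0$,
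\[
\Var u_i(\mathbf{X}_i)\le\frac{k+1}{4},\qquad
\Pr\Bigl[\,|u_i(\mathbf{X}_i)-u_i(\mathbf{x}_i)|\ge 2q\sqrt{k+1}\,\Bigr]\le 4^{-q}.
\]
\end{theorem}

\begin{proof}[Sketch]
We select a fractional coordinate and move it at random until it is integral. At each step, the other fractional coordinates compensate in the way that changes the utility vector least. One possible compensation follows an alternating path or cycle inside a single type, and it involves at most $k+1$ agents. Minimality makes the utility changes caused by different selected coordinates orthogonal, so they cannot accumulate on one agent.
\end{proof}

The proof is in Appendix~\ref{app:var}. The variance bound is nearly exact. In the market of Section~\ref{sec:market}, a lottery with mean $\mathbf{x}^*$ never wastes a good, so the average variance is $(1-a)^2(h-1)/4$. Thus no bound below $(k-1)/4$ is possible when $k$ is a Hadamard order.

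\subsection{From Variance to the Social Objective}\label{sec:log}

A variance bound does not by itself bound the loss. With very many agents, the lottery may leave some agent with nothing, and the objective is then $-\infty$. We repair such outcomes at negligible expected cost to every other agent.

\begin{theorem}\label{thm:upper}
There are absolute constants $C$ and $L_0$ with the following property. Let $L\ge L_0$, let every type have at most $k\ge1$ goods, and let $\mathbf{x}$ be an allocation with $u_i(\mathbf{x}_i)\ge L$ for all $i$. Then there is a random integral allocation $\mathbf{Y}$ such that, for every agent $i$,
\[
\E\log\frac{u_i(\mathbf{x}_i)}{u_i(\mathbf{Y}_i)}\ \le\ \bigl(1+CL^{-1/4}\bigr)\min\Bigl\{\frac{k+1}{8L^2},\ \frac1{2L}\Bigr\}.
\]
\end{theorem}

\begin{proof}[Sketch]
We first move $\mathbf{x}$ to a grid of mesh about $L^{-6}$. We then apply Theorem~\ref{thm:var}, to the whole market if $k+1\le4L$ and to each type separately otherwise. Agents who receive too little return to half of their fractional bundles, and randomly chosen holders of those goods make room. A coarse deterministic rounding then guarantees everyone a constant fraction of her utility. The grid limits how many agents can claim a good, so the repair rarely affects any given holder.
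\end{proof}

The same repair shows that, with equal budgets, a loss well above $1/L^2$ requires many goods per agent.

\begin{corollary}\label{cor:goods}
If budgets are equal and $u_i(\mathbf{x}^*_i)\ge L\ge L_0$ for all $i$, then
\[
\loss(\mathcal M)\le\bigl(1+CL^{-1/4}\bigr)\frac{1+m/n}{8L^2}.
\]
\end{corollary}

The market of Section~\ref{sec:market} has $m/n=h$, so the constant $1/8$ is best possible here too. Theorem~\ref{thm:upper} and Corollary~\ref{cor:goods} are proved in Appendices~\ref{app:upper} and~\ref{app:cor}.

\section{Conclusions and Future Work}\label{sec:conc}

For bundles of sufficiently large size $L$ and disjoint types of at most $k$ goods, integrality costs a $\Theta(\min\{k,L\}/L^2)$ fraction of the Nash welfare in the worst case. The loss grows in proportion to the number of alternatives in a type until that number is comparable to $L$. Beyond that point, separate lotteries for the types, followed by a repair, are within a constant factor of the best worst-case guarantee.

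Three questions remain. First, we do not know the leading constant when $k$ is of order $L$ or larger, where waste and inequality both contribute to the loss. Second, for a fixed Hadamard order $k$, Theorem~\ref{thm:main} leaves the interval $[k-1,k+1]$. Third, our lottery uses the disjointness of the types, and it would be interesting to find the loss under the overlapping constraints allowed in \cite{JPQY23}.

\begin{thebibliography}{99}
\bibitem{JPQY20} D. Jalota, M. Pavone, Q. Qi, Y. Ye. Markets for efficient public good allocation with social distancing. WINE, 2020. arXiv:2005.10765.
\bibitem{EG} E. Eisenberg, D. Gale. Consensus of subjective probabilities: the pari-mutuel method. Ann. Math. Statist. 30, 1959.
\bibitem{JPQY23} D. Jalota, M. Pavone, Q. Qi, Y. Ye. Fisher markets with linear constraints: equilibrium properties and efficient distributed algorithms. Games Econ. Behav. 141, 2023. arXiv:2106.10412.
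\bibitem{CG} R. Cole, V. Gkatzelis. Approximating the Nash social welfare with indivisible items. STOC, 2015.
\bibitem{GHV} J. Garg, E. Husi\'c, L. A. V\'egh. Approximating Nash social welfare under Rado valuations. STOC, 2021. arXiv:2009.14793.
\bibitem{ST} D. B. Shmoys, \'E. Tardos. An approximation algorithm for the generalized assignment problem. Math. Program. 62, 1993.
\bibitem{BCKM} E. Budish, Y.-K. Che, F. Kojima, P. Milgrom. Designing random allocation mechanisms: theory and applications. Amer. Econ. Rev. 103, 2013.
\bibitem{BK} S. Barman, S. K. Krishnamurthy. On the proximity of markets with integral equilibria. AAAI, 2019. arXiv:1811.08673.
\bibitem{CES} B. Cookson, S. Ebadian, N. Shah. Constrained fair and efficient allocations. AAAI, 2025.
\bibitem{IM} A. Igarashi, F. Meunier. Fair and efficient allocation of indivisible items under category constraints. arXiv:2503.20260.
\bibitem{OS} J. E. Olson, J. H. Spencer. Balancing families of sets. J. Combin. Theory Ser. A 25, 1978.
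\bibitem{MS} P. Manurangsi, W. Suksompong. Almost envy-freeness for groups: improved bounds via discrepancy theory. Theoret. Comput. Sci. 930, 2022.
\bibitem{GKPS} R. Gandhi, S. Khuller, S. Parthasarathy, A. Srinivasan. Dependent rounding and its applications to approximation algorithms. J. ACM 53, 2006.
\bibitem{BDGL} N. Bansal, D. Dadush, S. Garg, S. Lovett. The Gram--Schmidt walk: a cure for the Banaszczyk blues. STOC, 2018.
\bibitem{HSSZ} C. Harshaw, F. S\"avje, D. A. Spielman, P. Zhang. Balancing covariates in randomized experiments with the Gram--Schmidt walk design. J. Amer. Statist. Assoc. 119, 2024.
\bibitem{BF} J. Beck, T. Fiala. ``Integer-making'' theorems. Discrete Appl. Math. 3, 1981.
\bibitem{DS} B. Doerr, A. Srivastav. Multicolour discrepancies. Combin. Probab. Comput. 12, 2003.
\bibitem{AFK} S. Arora, A. Frieze, H. Kaplan. A new rounding procedure for the assignment problem with applications to dense graph arrangement problems. Math. Program. 92, 2002.
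\bibitem{Lo} R. M. {\L}ochowski. On a generalisation of the Hahn--Jordan decomposition for real c\`adl\`ag functions. Colloq. Math. 132, 2013.
\end{thebibliography}

\appendix
\section{APPENDIX}

\subsection{Proof of Proposition~\ref{prop:robust}}\label{app:robust}

For a sequence $c_1,\dots,c_N$, define
\[
\Phi=\max_{\mathcal I}\ \sum_{I\in\mathcal I}\Bigl(\Bigl|\sum_{q\in I}c_q\Bigr|-2\Bigr),
\]
where $\mathcal I$ ranges over the possibly empty families of disjoint intervals. This is the truncated variation \cite{Lo} of the partial sums. The clipping used below is a standard way to estimate it.

\begin{lemma}\label{lem:order}
Suppose that $\sum_qc_q=0$ and $\sum_qc_q^2\le2$. If the numbers are put in uniformly random order, then $\E e^{\theta\Phi}\le e^{4\theta+4\theta^2}$ for all $\theta\ge0$.
\end{lemma}

\begin{proof}
Generate the order by independent uniform times $\tau_q\in[0,1]$. Let $f$ range over the signed sums of indicators of finitely many disjoint subintervals of $[0,1]$ with rational endpoints, and let $J(f)$ be the number of subintervals. Almost surely,
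\[
\Phi=\sup_f\Bigl[\sum_qc_qf(\tau_q)-2J(f)\Bigr].
\]
Let $\tau'_q$ be independent copies of the times, and let $\epsilon_q$ be independent uniform signs. Since $\sum_qc_q=0$, we have $\E\sum_qc_qf(\tau'_q)=0$ for each $f$. Jensen's inequality, the symmetry between $\tau_q$ and $\tau_q'$, and the Cauchy--Schwarz inequality give
\[
\E e^{\theta\Phi}\le\E\exp\Bigl(\theta\sup_f\Bigl[\sum_q\epsilon_qc_q\bigl(f(\tau_q)-f(\tau'_q)\bigr)-2J(f)\Bigr]\Bigr)\le\E e^{2\theta\Psi},
\]
where $\Psi=\sup_f[\sum_q\epsilon_qc_qf(\tau_q)-J(f)]$.

Condition on the times, number the terms in increasing order of time, and put $\xi_q=\epsilon_qc_q$. Let $d_0=0$, let $d_q$ be the point of $[-\frac12,\frac12]$ nearest to $d_{q-1}+\xi_q$, and let $o_q=|d_{q-1}+\xi_q-d_q|$. Every interval $I$ satisfies $|\sum_{q\in I}\xi_q|\le1+\sum_{q\in I}o_q$. Hence $\Psi\le\sum_qo_q$.

We also have $(d_{q-1}+\xi_q)^2\ge d_q^2+o_q$. This is an equality if $o_q=0$. Otherwise $|d_q|=\frac12$ and the left side is $(\frac12+o_q)^2$. Summing over $q$ gives
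\[
\Psi\le\sum_q\xi_q^2+2\sum_qd_{q-1}\xi_q\le2+M,\qquad M=2\sum_qd_{q-1}\xi_q.
\]
The terms of $M$ are martingale differences bounded by $|c_q|$. Hoeffding's lemma gives $\E e^{2\theta M}\le\exp(2\theta^2\sum_qc_q^2)\le e^{4\theta^2}$, and the claim follows. \qed
\end{proof}

\noindent\textbf{Choosing the orders.} Fix the pairs of each type, and order them uniformly at random, independently for different types. For a nonzero vector $\sigma\in\{-1,0,1\}^{h-1}$, let $Z=\{t:\sigma_t=0\}$ and $b=|Z|$, and define the unit vector
\[
\mathbf{g}=\frac{\sum_t\sigma_tH_t}{\sqrt{h(h-1-b)}}.
\]
For $t\in Z$, give pair $q$ of type $t$ the number $c_q=g_{q^+}-g_{q^-}$. Then $\sum_qc_q=\langle\mathbf{g},H_t\rangle=0$ and $\sum_qc_q^2\le2$. Let $\Phi_t$ be the value of $\Phi$ for these numbers in the order of type $t$.

For fixed $\sigma$, the variables $\Phi_t$ are independent. If $b\ge1$, Lemma~\ref{lem:order} and Markov's inequality with $\theta=\frac58\sqrt{h/b}$ show that
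\begin{equation}\label{eq:orders}
\sum_{t\in Z}\Phi_t\le4b+5\sqrt{bh}
\end{equation}
fails with probability at most $e^{-25h/16}<3^{-h}$. If $b=0$, it holds trivially. There are fewer than $3^h$ vectors $\sigma$, so we can fix orders for which \eqref{eq:orders} holds for all of them.

\medskip
\noindent\textbf{The structure of one type.} Consider an integral allocation that gives the private goods to their owners. Write $\mathbf{y}=\sum_t\mathbf{y}^t$, where $y_i^t$ is agent $i$'s utility from type $t$ minus $(1+a)/2$. Let $b_t$ be the number of wasted goods of type $t$.

Label an agent $\mathsf R$ if she holds the good that follows her on the circle, label her $\mathsf L$ if she holds the good that precedes her, and otherwise call her \textit{unserved}. There are $h$ agents and $h$ goods, and each agent holds at most one good of the type. So exactly $b_t$ agents are unserved. We have $y_i^t=\gamma H_{it}$ for label $\mathsf R$, $y_i^t=-\gamma H_{it}$ for label $\mathsf L$, and $|y_i^t|\le1$ in all cases.

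An $\mathsf R$ is never immediately followed by an $\mathsf L$, since the two agents would hold the same good. If $b_t=0$, all labels therefore agree, and $\mathbf{y}^t=\sigma_t\gamma H_t$ for a sign $\sigma_t$.

If $b_t\ge1$, set $\sigma_t=0$. Between consecutive unserved agents, the labels form a run of $\mathsf L$'s followed by a run of $\mathsf R$'s, either of which may be empty. So there are at most $2b_t$ runs. The pairs that lie wholly inside a run form at most $2b_t+1\le3b_t$ intervals of the linear order, each with a constant label. Every other pair contains an unserved agent or a change from $\mathsf L$ to $\mathsf R$. There are at most $2b_t$ such pairs, and they contain at most $4b_t$ agents.

\medskip
\noindent\textbf{The projection.} Let $B=\sum_tb_t$. If $B\ge h-1$, the claimed lower bound is negative. Assume therefore that $B<h-1$. Then $b\le B$ and $\sigma\ne0$, so $\mathbf{g}$ is defined.

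For $t\in Z$, an interval $I$ with a constant label contributes $\pm\gamma\sum_{q\in I}c_q$ to $\langle\mathbf{g},\mathbf{y}^t\rangle$. The remaining agents contribute at most $\sqrt{4b_t}$ in absolute value, by Cauchy--Schwarz. Since $\gamma\le\frac12$,
\[
|\langle\mathbf{g},\mathbf{y}^t\rangle|\le\gamma(\Phi_t+6b_t)+2\sqrt{b_t}\le\tfrac12\Phi_t+5b_t.
\]
By \eqref{eq:orders}, the sum of these terms over $t\in Z$ is at most $7B+\frac52\sqrt{Bh}\le\frac{19}2\sqrt{Bh}$. The types outside $Z$ contribute exactly
\[
\gamma\sqrt{h(h-1-b)}\ge\gamma\sqrt{h(h-1)}-\tfrac12\sqrt{Bh}.
\]
Hence $\|\mathbf{y}\|_2\ge\langle\mathbf{g},\mathbf{y}\rangle\ge\gamma\sqrt{h(h-1)}-10\sqrt{Bh}$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Use the orders of Proposition~\ref{prop:robust}, and take a best integral allocation that gives the private goods to their owners. All its utilities are positive. Each wasted good has value at least $a$, so $\sum_iy_i\le-aB$. Also $y_i\le(h-1)\gamma\le h/2$ for each $i$.

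For $z_0\ge0$ and $-1<z\le z_0$,
\[
z-\log(1+z)=\int_0^z\frac{v}{1+v}\,dv\ge\frac{z^2}{2(1+z_0)}.
\]
Apply this with $z=y_i/L$ and $z_0=h/(2L)$. With $D=\gamma\sqrt{h-1}$ and $s=10\sqrt B$, Proposition~\ref{prop:robust} gives
\[
\loss(\mathcal M)=-\frac1h\sum_i\log\Bigl(1+\frac{y_i}L\Bigr)\ge\frac{aB}{hL}+\frac{\|\mathbf{y}\|_2^2}{h(2L^2+hL)}\ge\frac{s^2}{100hL/a}+\frac{\max\{D-s,0\}^2}{2L^2+hL}.
\]
Since $s+\max\{D-s,0\}\ge D$, the Cauchy--Schwarz inequality bounds the right side below by
\[
\frac{D^2}{2L^2+hL+100hL/a}\ \ge\ \frac{h-1}{8L^2}\cdot\frac{(1-a)^2}{1+51h/(aL)}.
\]
This proves the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:var}}\label{app:var}

\noindent\textbf{The allocation graph.} We first remove unconstrained goods. Given $\mathbf{x}$, split such a good $j$ into $\sum_i\lfloor x_{ij}\rfloor$ goods of capacity one, which $\mathbf{x}$ assigns integrally, and one good with the remaining capacity, if there is any. Agent $i$ holds $x_{ij}-\lfloor x_{ij}\rfloor$ of the last good. Make each new good a type by itself. Partial allocations of the new market give partial allocations of the old one with the same utilities. So, here and in Appendices~\ref{app:grid} and~\ref{app:upper}, we assume that every good lies in a type.

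Form a bipartite graph whose nodes are the goods and the \textit{slots} $(i,t)$, one for each agent and type. For $j\in t$, the coordinate $x_{ij}$ is an edge between $(i,t)$ and $j$. The \textit{load} of a node is the sum of its incident coordinates. Partial allocations are exactly the nonnegative vectors with load at most $1$ at each slot and at most $\bar s_j$ at each good $j$.

Write $\mathbf{u}(\mathbf{z})=(u_i(\mathbf{z}_i))_{i=1}^n$ and $\rho=\sqrt{k+1}$. Call a node \textit{settled} if its load is an integer. Let $F(\mathbf{x})$ be the space of vectors that are supported on the fractional edges of $\mathbf{x}$ and have load zero at every settled node.

\medskip
\noindent\textbf{A short direction exists.} We claim that for each fractional edge $e$, some $\mathbf{z}\in F(\mathbf{x})$ has $z_e=1$ and $\|\mathbf{u}(\mathbf{z})\|_2\le\rho$.

Delete $e$ from the graph of fractional edges. If its endpoints are still connected, then $e$ lies on a simple even cycle of fractional edges. Otherwise, consider the component of either endpoint. The total load of its slots minus the total load of its goods equals $\pm x_e$ modulo one, so the component contains an unsettled node. In this case $e$ lies on a simple path of fractional edges between two unsettled nodes.

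Let $\mathbf{z}$ alternate between $+1$ and $-1$ along the cycle or path, with $z_e=1$. Then $\mathbf{z}\in F(\mathbf{x})$. The cycle or path stays inside one type, so it visits at most $k$ goods and at most $k+1$ slots. These slots belong to distinct agents. Each nonzero coordinate of $\mathbf{u}(\mathbf{z})$ has the form $\pm u_{ij}$ or $u_{ij}-u_{ij'}$, and so lies in $[-1,1]$. This proves the claim.

\medskip
\noindent\textbf{The walk.} Choose a fractional edge as the \textit{pivot}, and keep it until it becomes integral. At step $r$, let $\mathbf{x}^r$ be the current point, let $e_r$ be the pivot, and let $F_r=F(\mathbf{x}^r)$. Choose $\mathbf{z}^r\in F_r$ with $z^r_{e_r}=1$ so that $\mathbf{v}^r=\mathbf{u}(\mathbf{z}^r)$ has minimum Euclidean norm. By the claim, $\|\mathbf{v}^r\|_2\le\rho$.

On the line $\mathbf{x}^r+\delta\mathbf{z}^r$, take the nearest positive and the nearest negative value of $\delta$ at which a fractional edge becomes integral or an unsettled node becomes settled. Let $\delta_r$ be one of these two values, with probabilities that give it mean zero, and set $\mathbf{x}^{r+1}=\mathbf{x}^r+\delta_r\mathbf{z}^r$. We have $|\delta_r|\le1$, since the pivot stays in $[0,1]$.

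No coordinate or load crosses an integer, so every point of the walk is a partial allocation. Integral edges and settled nodes stay so, and each step creates a new one. Hence the spaces $F_r$ decrease, and the walk reaches an integral point $\mathbf{X}$ after a bounded number of steps. The walk is a martingale, so $\E\mathbf{X}=\mathbf{x}$.

\medskip
\noindent\textbf{The variance.} Let $V_0=\mathbb R^n$ and $V_r=\{\mathbf{u}(\mathbf{z}):\mathbf{z}\in F_r,\ z_{e_r}=0\}$. These spaces decrease. This is clear while the pivot is unchanged. When the pivot changes, the old pivot is integral, so all later spaces $F_r$ vanish on it.

Let $p(r)$ be the first step with pivot $e_r$. The same observation gives $\mathbf{v}^r\in V_{p(r)-1}$, and minimality gives $\mathbf{v}^r\perp V_r$.

Fix an agent $i$. Let $\alpha_\ell$ be the squared length of the projection of the $i$th unit vector on $V_{\ell-1}\cap V_\ell^\perp$. These subspaces are mutually orthogonal, so $\sum_\ell\alpha_\ell\le1$. Moreover, $\alpha_\ell$ is determined before the random choice at step $\ell$. Since $\mathbf{v}^r\in V_{p(r)-1}\cap V_r^\perp$,
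\[
(v^r_i)^2\le\rho^2\sum_{\ell=p(r)}^r\alpha_\ell.
\]
By orthogonality of martingale differences and an exchange of sums,
\[
\Var u_i(\mathbf{X}_i)=\E\sum_r\delta_r^2(v_i^r)^2\le\rho^2\,\E\sum_\ell\alpha_\ell\sum_{r\ge\ell:\ e_r=e_\ell}\delta_r^2.
\]
Condition on the history before step $\ell$. The pivot coordinate is a martingale that starts at $x^\ell_{e_\ell}$, moves by the increments $\delta_r$ of the inner sum, and ends in $\{0,1\}$. The inner sum therefore has conditional expectation $x^\ell_{e_\ell}(1-x^\ell_{e_\ell})\le\frac14$. Hence $\Var u_i(\mathbf{X}_i)\le\rho^2/4$.

\medskip
\noindent\textbf{The tail.} The variance bound holds for every starting point and pivot, and so it holds conditionally from any stopping time. By the maximal inequality for martingales, the probability that $u_i$ subsequently moves by $\rho$ or more is at most $1/4$. One step changes $u_i$ by at most $\rho$, so the displacement is less than $2\rho$ when this first happens. A total displacement of $2q\rho$ thus requires $q$ successive such events, which has probability at most $4^{-q}$. \qed

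\subsection{Rounding to a Grid}\label{app:grid}

The proof of Theorem~\ref{thm:upper} uses a deterministic rounding whose error does not depend on $n$ or $k$. We begin with the form of the Beck--Fiala argument \cite{BF,DS} that it needs.

\begin{lemma}\label{lem:select}
Consider finitely many finite lists of vectors in $\mathbb R^n$, where each vector has $\ell_1$ norm at most $M$. One can choose a vector from each list so that their sum differs from the sum of the list averages by at most $2M$ in every coordinate.
\end{lemma}

\begin{proof}
Start with uniform weights on each list, and call a weight floating if it lies in $(0,1)$. Suppose that $N>0$ weights are floating. At most $N/2$ lists contain floating weights. Call coordinate $i$ heavy if the sum of $|v_i|$ over the vectors with floating weights exceeds $2M$. Fewer than $N/2$ coordinates are heavy.

Some nonzero change of the floating weights therefore preserves the total weight of every list and the weighted sum in every heavy coordinate. Follow it until another weight reaches $0$ or $1$, and repeat. A coordinate does not change while it is heavy, and it changes by at most $2M$ afterwards. \qed
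\end{proof}

\begin{lemma}\label{lem:grid}
Let $Q\ge1$ be a power of two and let $\mathbf{x}$ be a partial allocation. There is a partial allocation $\mathbf{x}'$ whose entries are multiples of $1/Q$, which agrees with $\mathbf{x}$ on all integral entries of $\mathbf{x}$, and which satisfies
\[
u_i(\mathbf{x}'_i)\ge\Bigl(1-\frac1{2\sqrt Q}\Bigr)u_i(\mathbf{x}_i)-\frac{120}{\sqrt Q}\qquad\text{for all }i.
\]
\end{lemma}

\begin{proof}
Write $Q=2^{\ell_0}$. Round every entry down to a multiple of $2^{-\ell_1}$, where $\ell_1>\ell_0$ is so large that no utility falls by more than $Q^{-1/2}$. For $\ell=\ell_1,\dots,\ell_0+1$, we now turn multiples of $\delta=2^{-\ell}$ into multiples of $2\delta$. Put $R=\lceil5\cdot2^{\ell/2}\rceil\le6\cdot2^{\ell/2}$.

Call an edge odd if its value is an odd multiple of $\delta$. Decompose the odd edges into edge-disjoint cycles and paths, so that each node of odd degree is an end of exactly one path and no other node is an end. Divide each cycle and path into blocks of $R$ consecutive edges and a remainder of fewer than $R$ edges.

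We \textit{cut} one edge in each block, which means lowering it by $\delta$. To choose the cuts, represent edge $(i,j)$ by $u_{ij}$ times the $i$th unit vector and apply Lemma~\ref{lem:select} with $M=1$. If agent $i$ currently has utility $U_i$, the cuts cost her at most
\[
\delta\Bigl(\frac1R\sum_{j:\,(i,j)\text{ odd}}u_{ij}+2\Bigr)\le\frac{U_i}R+2\delta.
\]
The uncut odd edges form pieces with fewer than $3R$ edges each, and each piece is a path or an even cycle. Change the edges of each piece alternately by $+\delta$ and $-\delta$. There are two ways to do so, and their effects on the utility vector are opposite and have $\ell_1$ norm at most $3R\delta$. By Lemma~\ref{lem:select}, we can choose among them so that no agent loses more than $6R\delta$.

All entries are now nonnegative multiples of $2\delta$, and integral entries have not changed. Where a cycle or path passes through a node, its two edges either change in opposite directions or include a cut edge, so the load does not increase. A node at which a path ends gains at most $\delta$. Its load was an odd multiple of $\delta$, and hence at least $\delta$ below its integer bound. The result is therefore a partial allocation.

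This stage leaves agent $i$ with utility at least $(1-1/R)U_i-8R\delta$. We have $\sum_{\ell>\ell_0}2^{-\ell/2}<2.42\,Q^{-1/2}$. So over all stages, the terms $1/R$ sum to less than $\frac12Q^{-1/2}$ and the terms $8R\delta$ sum to less than $117\,Q^{-1/2}$. Adding the initial error proves the lemma. \qed
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

We first describe the repair.

\begin{lemma}\label{lem:repair}
Let $\mathbf{x}'$ be a partial allocation whose entries are multiples of $1/Q$, with $\mu_i=u_i(\mathbf{x}_i')\ge1920$ for all $i$. Let $0<\eta\le\frac12$. Let $\mathbf{X}$ be a random integral partial allocation with $\E\mathbf{X}=\mathbf{x}'$ and $\Pr[u_i(\mathbf{X}_i)<(1-\eta)\mu_i]\le\pi$ for all $i$. Then there is a random integral partial allocation $\mathbf{Y}$ with
\[
\E\log\frac{\mu_i}{u_i(\mathbf{Y}_i)}\le\frac{\Var u_i(\mathbf{X}_i)}{2(1-\eta)\mu_i^2}+19Q^2\pi\qquad\text{for all }i.
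\]
\end{lemma}

\begin{proof}
Let $S=\{i:u_i(\mathbf{X}_i)<(1-\eta)\mu_i\}$, and let $N_j$ be the number of agents $i\in S$ with $x'_{ij}>0$. Regard good $j$ as $\bar s_j$ seats, with its holders under $\mathbf{X}$ on distinct seats. Mark $\min\{N_j,\bar s_j\}$ of the seats uniformly at random.

For $i\in S$, put $\mathbf{z}_i=\mathbf{x}'_i/2$. For $i\notin S$, obtain $\mathbf{z}_i$ from $\mathbf{X}_i$ by halving the entries on marked seats. Since $\sum_{i\in S}x'_{ij}\le\min\{N_j,\bar s_j\}$, the vector $\mathbf{z}$ is a partial allocation. It gives every agent utility at least $\mu_i/4$.

Apply Lemma~\ref{lem:grid} to $\mathbf{z}$ with grid parameter one, and call the result $\mathbf{Y}$. Then
\[
u_i(\mathbf{Y}_i)\ge\mu_i/8-120\ge\mu_i/16
\]
for every $i$. Moreover, each agent outside $S$ keeps all her unmarked seats.

Let $D_i$ be agent $i$'s utility for the marked seats that she holds under $\mathbf{X}$. At most $Q\bar s_j$ agents hold a positive amount of good $j$ under $\mathbf{x}'$, so $\E N_j\le Q\bar s_j\pi$. Also $X_{ij}=0$ almost surely when $x'_{ij}=0$. Therefore
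\[
\E D_i\le\sum_{j:\,x'_{ij}>0}u_{ij}\frac{\E N_j}{\bar s_j}\le Q\pi\sum_{j:\,x'_{ij}>0}u_{ij}\le Q^2\pi\mu_i.
\]

Put $\xi=u_i(\mathbf{X}_i)/\mu_i-1$. We claim that in every outcome
\begin{equation}\label{eq:pointwise}
\log\frac{\mu_i}{u_i(\mathbf{Y}_i)}\le-\xi+\frac{\xi^2}{2(1-\eta)}+\frac{16D_i}{\mu_i}+3\cdot\mathbf{1}[i\in S].
\end{equation}
If $i\in S$, this holds because $\xi<0$ and $\log16<3$. If $i\notin S$, then $\xi\ge-\eta$, so $-\log(1+\xi)\le-\xi+\xi^2/(2(1-\eta))$. In this case we also have
\[
\log\frac{u_i(\mathbf{X}_i)}{u_i(\mathbf{Y}_i)}\le\frac{u_i(\mathbf{X}_i)-u_i(\mathbf{Y}_i)}{u_i(\mathbf{Y}_i)}\le\frac{16D_i}{\mu_i},
\]
and adding the two inequalities gives \eqref{eq:pointwise}. Taking expectations and using $\E\xi=0$ proves the lemma. \qed
\end{proof}

We now prove the theorem. Let $L$ be large, let $\eta=L^{-1/4}$, and let $Q$ be a power of two in $[L^6,2L^6]$. Lemma~\ref{lem:grid} gives a partial allocation $\mathbf{x}'$ with $\mu_i\ge(1-L^{-3})u_i(\mathbf{x}_i)\ge L/2$. We choose $\mathbf{X}$ in one of two ways.

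\medskip
\noindent\textbf{Case 1} ($k+1\le4L$): Apply Theorem~\ref{thm:var} to $\mathbf{x}'$. The variance is at most $(k+1)/4$. Since $\eta\mu_i\ge L^{3/4}/2$ and $2\sqrt{k+1}\le4\sqrt L$, we may take $\pi=4^{-\lfloor L^{1/4}/8\rfloor}$.

\medskip
\noindent\textbf{Case 2} ($k+1>4L$): Apply Theorem~\ref{thm:var} to each type separately and independently. Then $u_i(\mathbf{X}_i)$ is a sum of independent variables in $[0,1]$, so its variance is at most its mean $\mu_i$. By the Chernoff bound, $\Pr[u_i(\mathbf{X}_i)<(1-\eta)\mu_i]\le e^{-\eta^2\mu_i/2}$, so we may take $\pi=e^{-\sqrt L/4}$.

\medskip
In both cases $19Q^2\pi=O(L^{-3})$. Also $\log(u_i(\mathbf{x}_i)/\mu_i)\le2L^{-3}$. Lemma~\ref{lem:repair} gives
\[
\E\log\frac{u_i(\mathbf{x}_i)}{u_i(\mathbf{Y}_i)}\le\frac{1}{(1-\eta)(1-L^{-3})^2}\min\Bigl\{\frac{k+1}{8L^2},\frac1{2L}\Bigr\}+O(L^{-3}),
\]
with an absolute implied constant. The minimum is at least $1/(4L^2)$, so the right side has the claimed form. Finally, extend $\mathbf{Y}$ to an allocation as in Section~\ref{sec:def}. \qed

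\subsection{Proof of Corollary~\ref{cor:goods}}\label{app:cor}

Choose $\mathbf{x}^*$ to be a vertex of the polytope of allocations with the optimal utilities. Apart from nonnegativity, its active constraints are $m$ capacity equations, $n$ utility equations and some number $P$ of physical constraints. So $\mathbf{x}^*$ has at most $m+n+P$ positive entries.

A slot whose constraint is active contains at least one positive entry, and at least two if it contains a fractional entry. Any other slot with a fractional entry contains at least one positive entry. After unconstrained goods are split as in Appendix~\ref{app:var}, each of their fractional entries produces one more such slot. Hence at most $m+n$ slots contain fractional entries, and Lemma~\ref{lem:grid} creates no new ones.

Now round the types independently as in Case 2 above, whose tail bound holds for every $k$. Each slot with a fractional entry adds at most $1/4$ to its agent's variance, and the other slots add nothing. Thus $\sum_i\Var u_i(\mathbf{X}_i)\le(m+n)/4$. Average the bound of Lemma~\ref{lem:repair} over the agents, absorb the $O(L^{-3})$ terms as before, and choose an outcome that is at least as good as the expectation. \qed

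\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

For the upper bounds, apply Theorem~\ref{thm:upper} to $\mathbf{x}^*$ and average over the agents with weights $w_i$. Some outcome of the lottery is at least as good as the expectation.

For the lower bound in (i) with $k\ge2$, let $h$ be the largest power of two that is at most $\min\{k,L\}$. Then $h-1\ge\min\{k,L\}/4$, and Theorem~\ref{thm:lower} with $a=1/2$ gives
\[
\Gamma(k,L)\ge\frac{h-1}{8L^2}\cdot\frac1{412}.
\]
For $k=1$, take two agents with equal budgets and one unit of a good that both value at $1$. Give each agent a private good of capacity $\lceil L\rceil$ and total value $L-\frac12$. The loss of this market is $-\frac12\log(1-\frac1{4L^2})\ge\frac1{8L^2}$.

For any Hadamard order $h$ with $2\le h\le k$ and $h<L$, Theorem~\ref{thm:lower} with $a=\sqrt{h/L}$ gives
\[
\Gamma(k,L)\ge\frac{h-1}{8L^2}\Bigl(1-53\sqrt{h/L}\Bigr).
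\]
Taking $h=k$ proves (iii).

For (ii), Hadamard matrices of orders $2$ and $12$ exist, and Kronecker products give all orders $2^p12^q$. Since $\log_212$ is irrational, its multiples are dense modulo one. The largest such order $h\le k$ therefore satisfies $h/k\to1$ as $k\to\infty$, and the last display gives (ii). \qed

\end{document}
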